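# Bounding the directed information across Markov networks of neurons by effective conductance and entropy production

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed information estimated from cortical spike trains has been found to line up with propagating waves. This raises the question of what a network must be doing for directed information to cross it. We study the question for stationary, continuous-time Markov networks of finitely many finite-state units that update one at a time at bounded rates. Wiring, feedback and nonlinearity are arbitrary. At every bin width, the directed information rate between two groups of units is at most $9\mathcal C+4\sqrt{\mathcal C\Sigma}$. Here $\mathcal C$ is an effective electrical conductance between the groups, fixed by the wiring, the rate bounds and the numbers of states, and $\Sigma$ is the entropy production rate of the intervening units. Two laws follow: (a) under detailed balance the rate is at most $9\mathcal C$, which is $O(1/L)$ along a nearest-neighbor chain of $L$ uniformly bounded units, and (b) a rate $R\gg\mathcal C$ requires $\Sigma\ge(1-o(1))R^2/\mathcal C$. For two-state neurons with log-linear intensities, such a rate forces lead–lag correlations between connected neurons. Traveling fronts in a chain of three-state units attain the second term of the bound up to a constant factor. On the edges of any bounded-degree graph, units with polynomially many states attain the second term up to a constant factor and the first up to a logarithmic factor.

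**Keywords** Directed information; Traveling waves; Entropy production; Effective resistance; Functional connectivity

## 1 Introduction

Simultaneous recordings let researchers measure how much one spike train reveals about the future of another. Quinn et al. (2011) proposed the directed information for this purpose, gave a consistent estimator for a class of point process models, and applied it to an electrode array in motor cortex. Many of the influences they detected lay along one axis of the array, in agreement with the propagation of beta waves (Rubino et al. 2006). Later work supported the association (Takahashi et al. 2015). Such waves are believed to help carry information across cortex.

It is not clear why anything of the sort should be needed. Directed information can be positive at thermal equilibrium, where activity looks the same when played backward. The standard upper bound, the capacity of a cut, does not decrease with distance. Neither fact ties the directed information between distant neurons to the activity of the tissue between them.

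This paper provides such a tie for stationary, continuous-time Markov networks of finite-state units that update one at a time at bounded rates. We show that

$$\text{directed information rate}\ \le\ 9\,\mathcal C+4\sqrt{\mathcal C\,\Sigma},$$

where $\mathcal C$ is the effective conductance between sender and receiver and $\Sigma$ is the entropy production rate in between. The first term is an Ohm's law: a network in detailed balance passes information no better than a resistor network passes current. The second is a Joule's law: a much larger information rate costs its square times the resistance $1/\mathcal C$. A spike train estimate of directed information therefore gives a lower bound on the irreversibility of units that were never recorded.

The scope has two limits. First, $\Sigma$ is finite only if every transition of the intervening units can be reversed. This is the usual setting of stochastic thermodynamics, but it excludes the discrete-time model with deterministic history filters fitted by Quinn et al. Second, we prove that irreversible activity is necessary and that traveling fronts are sufficient. We do not prove that the activity must form a macroscopic wave.

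Section 2 fixes notation, and Section 3 reviews earlier bounds. Section 4 proves the main inequality. Section 5 applies it to chains, sheets and log-linear neurons. Section 6 constructs networks that nearly attain it. Sections 7 and 8 discuss open questions and conclude.

## 2 Definitions and notations

Logarithms are natural, and all rates are per unit time.

– $H$, $I$ and $D(\cdot\|\cdot)$ denote entropy, mutual information and Kullback–Leibler divergence. We write $X^k=(X_1,\dots,X_k)$.

– For processes binned at width $\Delta$, the causally conditioned directed information rate (Massey 1990; Kramer 1998) is
$$\mathcal I(X\to Y\|W)\triangleq\limsup_{n\to\infty}\frac1{n\Delta}\sum_{k=1}^n I(X^k;Y_k\mid Y^{k-1},W^k).$$
When $W$ is absent, the sum is $I(X^n\to Y^n)$ and the rate is $\mathcal I(X\to Y)$.

– A network has a finite set $V$ of units. Unit $i$ has $q_i$ states and a neighborhood $N_i$, which consists of $i$ and the units it reads. Put $K\triangleq\sum_i\log q_i$.

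– For a configuration $z$, the restriction to $S\subseteq V$ is $z_S$, and $z^{i,y}$ is $z$ with unit $i$ set to $y$. The jump $z\to z^{i,y}$, for $y\ne z_i$, has rate $c_i(z,y)$.

– The boundary $\partial S$ is the set of units $i$ for which $N_i$ meets both $S$ and $V\setminus S$.

– Under a stationary law $\pi$, the entropy production rate of unit $i$ is
$$\sigma_i\triangleq\sum_{z,y}\pi(z)c_i(z,y)\log\frac{\pi(z)c_i(z,y)}{\pi(z^{i,y})c_i(z^{i,y},z_i)}\in[0,\infty].$$
It vanishes exactly when the jumps of $i$ satisfy detailed balance. The sum of the $\sigma_i$ is the total entropy production rate (Schnakenberg 1976).

– If $\Lambda_i$ bounds the total jump rate of unit $i$, its conductivity is
$$\kappa_i\triangleq\Lambda_i(1+\log q_i)^2 .$$

– Let $A,B\subset V$ be disjoint and nonempty. A *potential* is a function $v:V\to[0,1]$ equal to $0$ on $A$ and to $1$ on $B$. Define
$$\delta_i\triangleq\max_{j\in N_i}v_j-\min_{j\in N_i}v_j,\qquad \mathcal E(v)\triangleq\sum_i\kappa_i\delta_i^2,\qquad \mathcal C\triangleq\min_v\mathcal E(v).$$
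We call $\mathcal C$ the effective conductance. Since $\delta_i^2\le2\sum_{j\in N_i}(v_j-v_i)^2$, it is at most twice the ordinary effective conductance of the circuit that joins each $i$ to each $j\in N_i\setminus\{i\}$ by a conductance $\kappa_i$.

– The *medium* is $M\triangleq\{i:N_i\cap(A\cup B)=\emptyset\}$, and $\Sigma\triangleq\sum_{i\in M}\sigma_i$.

## 3 Previous approaches to bound information flow

### 3.1 Thermodynamic bounds

The mutual information between the *present states* of two subsystems obeys a refined second law (Horowitz and Esposito 2014; Horowitz 2015). Its time derivative can be bounded using activity and entropy production (Karbowski 2023). Directed information instead concerns entire histories. Barato et al. (2013) showed that the mutual information rate between histories can exceed the entropy production, and can be positive at equilibrium. Their examples have two directly coupled subsystems. Our result shows that a bound reappears once distance is taken into account.

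Lahiri et al. (2016) related power to the precision and speed of a signal. Freitas et al. (2026) bounded the entropy production of a family of physical channels in terms of their input–output statistics. Gopalakrishnan (2026) studied the cost of maintaining a steady state by local dynamics. These works do not bound the information rate between histories in terms of the wiring between sender and receiver.

### 3.2 The cost of distance

Grover (2015) postulated a cost per bit-meter and derived its consequences for coding circuits. The closest work in aim is that of Bryant and Machta (2023). They computed the cost of sending a bit over a given distance by electrical, diffusive and acoustic signaling, in linear response. They noted that their analysis does not cover excitable media and traveling waves. The inequality below applies to nonlinear excitable media, and we know of no earlier bound of this form. Effective conductance also bounds information in a different, static problem, the reconstruction of a single bit broadcast on a tree (Evans et al. 2000).

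### 3.3 Techniques used in this paper

We split the derivative of a mutual information among units as in Horowitz (2015). Bounding a current by the square root of an entropy production is a standard use of the Cauchy–Schwarz inequality (Shiraishi et al. 2016). The dependence of Lemma 2 on $\log q_i$ parallels bounds on entanglement rates (Van Acoleyen et al. 2013). Comparing dissipation inside a region with flow across its boundary goes back to Holley and Stroock (1977). We apply that comparison to the information held about two recordings, with the weights of a Caccioppoli inequality.

## 4 Directed information across a network

### 4.1 Motivation and setup

We make three assumptions.

– **Assumption 1: The configuration $Z(t)$ is a stationary continuous-time Markov chain in which one unit changes at a time.**

Its stationary law is $\pi$. Neither irreducibility nor positivity is required.

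– **Assumption 2: $c_i(z,y)$ depends on $z$ only through $z_{N_i}$, and $\sum_yc_i(z,y)\le\Lambda_i$.**

A unit may be a channel, a compartment, or a neuron with several refractory states. Unrecorded neurons and common inputs are units like any others.

– **Assumption 3: $X$ is recorded from $A$ and $Y$ from $B$. Any conditioning process has the form $W=(W',W'')$, with $W'$ recorded from $A$ and $W''$ from $B$.**

This means that $X_k$ and $W'_k$ are discrete functions of the path of $Z_A$ on $[0,k\Delta]$, and likewise for $B$. Binned spike counts are an example. The recorded processes need not be Markov.

Define
$$R\triangleq\limsup_{T\to\infty}\frac1T\,I\big(Z_A[0,T];Z_B[0,T]\big).$$
By the chain rule,
$$I(X^k;Y_k\mid Y^{k-1},W^k)\le I(X^n,W'^n;\,Y_k,W''_k\mid Y^{k-1},W''^{k-1}),$$
and the right sides sum to $I(X^n,W'^n;Y^n,W''^n)$. Data processing then gives, for every $\Delta$,
$$\mathcal I(X\to Y\|W)\le R. \tag{1}$$
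It is therefore enough to bound $R$.

The idea is to watch the network as an observer who holds both recordings. Information crosses a cut only if this observer sees a probability current there. Such a current reflects either true entropy production or the erasure of information about the recordings. Erasure inside a region can continue only if information enters across its boundary, which again requires currents. These two constraints close on each other.

### 4.2 Information flow across a cut

Fix sampling times $0=t_0<\dots<t_r=T$. Define the *records*
$$G_A(t)\triangleq(Z_A(t_k):t_k\le t),\qquad G_B(t)\triangleq(Z_B(t_k):t_k\le t),$$
and put $G=(G_A,G_B)$. The *erasure rate* of unit $i$ is
$$\omega_i(t)\triangleq\sum_{z,y}\pi(z)c_i(z,y)\,D\big(P_{G(t)|Z(t)=z}\,\big\|\,P_{G(t)|Z(t)=z^{i,y}}\big)\ge0 .$$

Split $V$ into $S$ and $V\setminus S$ so that each of $A$ and $B$ lies entirely on one side. Attach each record to the side containing its units. Let $J(t)$ be the mutual information between the two sides, where a side consists of the present states of its units together with its records.

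**Lemma 1** *Let Assumptions 1 and 2 hold. Then $J$ is continuous on $[0,T]$. Between sampling times it is continuously differentiable, with $J'=\sum_i\varphi_i$ for the flows $\varphi_i$ defined in Eq. (10). They satisfy:*

*(a) $\varphi_i\le0$ if $i\notin\partial S$;*

*(b) $\varphi_i\le-\omega_i$ if $N_i\subseteq S$ and $S\cap(A\cup B)=\emptyset$.*

The proof is in Appendix A.

**Lemma 2** *Under the same assumptions, every unit satisfies*
$$\varphi_i(t)\le f_i(t)\triangleq\min\Big\{\frac{\kappa_i}4,\ \sqrt{\kappa_i\big(\sigma_i+\omega_i(t)\big)}\Big\}.$$

The proof is in Appendix B. Note that $f_i$ does not depend on the cut. Both lemmas also hold, with the same proofs, for any $S$ when the records are left empty.

### 4.3 The main inequality

**Theorem 1** *Let Assumptions 1 and 2 hold, and put $g_i\triangleq\min\{\kappa_i/4,\sqrt{\kappa_i\sigma_i}\}$. For every potential $v$ and every $\eta\in(0,\frac12]$,*
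$$R\le\frac1{(1-\eta)^2}\Big[\sum_{i\in M}\delta_ig_i+\frac{9\,\mathcal E(v)}{16\eta^2}\Big]. \tag{2}$$

*Proof* Fix $T$ and the sampling times, and let a bar denote an average over $[0,T]$. Put $R_T=I(G_A(T);G_B(T))/T$ and define
$$\psi(s)=\min\{s,1-s,\eta\},\qquad u_i=\psi(v_i),\qquad m_i=\min_{j\in N_i}u_j .$$
Then $0\le m_i\le\eta$, and $m_i=0$ unless $i\in M$. The quantity to be controlled is
$$\Gamma\triangleq\sum_i(2m_i\delta_i+\delta_i^2)\,\bar f_i ,$$
which is finite because $f_i\le\kappa_i/4$.

1. *Information crosses every level set of $v$.* For $s\in[0,1)$ let $S=\{i:v_i\le s\}$. This set contains $A$ and avoids $B$. We have $J(0)\le K$ and $J(T)\ge TR_T$, so Lemmas 1(a) and 2 give
$$R_T\le\frac KT+\sum_{i\in\partial S}\bar f_i .$$
Unit $i$ lies in $\partial S$ for $s$ in an interval of length $\delta_i$. Since $\psi$ is concave, its minimum on the closure of that interval is attained at an endpoint and equals $m_i$. Since $\psi$ is 1-Lipschitz, its integral over the interval is at most $m_i\delta_i+\delta_i^2/2$. Multiply by $\psi(s)$ and integrate, using $\int_0^1\psi=\eta(1-\eta)$:
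$$R_T\le\frac KT+\frac{\Gamma}{2\eta(1-\eta)}. \tag{3}$$

2. *Erasure inside a region is supplied across its boundary.* For $s\in[0,\eta)$ let $S=\{i:u_i>s\}$. This set avoids $A\cup B$, so $J(t)=I(Z_S;Z_{V\setminus S},G)$ stays in $[0,K]$. Integrating Lemmas 1 and 2 gives
$$\sum_{i:\,N_i\subseteq S}\bar\omega_i\le\frac KT+\sum_{i\in\partial S}\bar f_i .$$
Here $N_i\subseteq S$ exactly when $s<m_i$, and $i\in\partial S$ only if $m_i\le s<m_i+\delta_i$. Multiply by $2s$ and integrate:
$$\sum_{i:\,m_i>0}m_i^2\,\bar\omega_i\le\frac{\eta^2K}T+\Gamma. \tag{4}$$

3. *The estimates close.* Jensen's inequality gives $\bar f_i\le g_i+\sqrt{\kappa_i\bar\omega_i}$. Use this for the terms $2m_i\delta_i\bar f_i$ of $\Gamma$, and use $\bar f_i\le\kappa_i/4$ for the others. With $F=\sum_{i\in M}\delta_ig_i$ and $\mathcal E=\mathcal E(v)$, the Cauchy–Schwarz inequality and Eq. (4) yield
$$\Gamma\le\frac{\mathcal E}4+2\eta F+2\sqrt{\mathcal E\Big(\Gamma+\frac{\eta^2K}T\Big)}\le\frac{\mathcal E}4+2\eta F+\frac{\mathcal E}\eta+\eta\Gamma+\frac{\eta^3K}T .$$
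Since $\frac14+\frac1\eta\le\frac9{8\eta}$, solving for $\Gamma$ and substituting into Eq. (3) gives
$$R_T\le\frac1{(1-\eta)^2}\Big[F+\frac{9\mathcal E}{16\eta^2}\Big]+\frac{2K}T .$$

This bound does not depend on the sampling times. Nested dyadic samples generate the $\sigma$-fields of the two right-continuous paths, and mutual information is continuous along increasing $\sigma$-fields (Pinsker 1964). The bound therefore holds for $I(Z_A[0,T];Z_B[0,T])/T$. Let $T\to\infty$. ∎

**Corollary 1** *Let Assumptions 1–3 hold and let $\Sigma<\infty$. Then*
$$\mathcal I(X\to Y\|W)\le R\le9\,\mathcal C+4\sqrt{\mathcal C\,\Sigma}. \tag{5}$$
*If moreover $R\ge27\,\mathcal C>0$, then*
$$\Sigma\ge\Big(1-3(\mathcal C/R)^{1/3}\Big)^2\,\frac{R^2}{\mathcal C}. \tag{6}$$

*Proof* For a minimizing potential, the Cauchy–Schwarz inequality gives $\sum_{i\in M}\delta_ig_i\le\sqrt{\mathcal C\Sigma}$. Equation (5) follows from Eq. (1) and Eq. (2) with $\eta=\frac12$. Taking $\eta=(\mathcal C/R)^{1/3}$ instead gives
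$$\sqrt{\mathcal C\Sigma}\ge R\big[(1-\eta)^2-\tfrac9{16}\eta\big]\ge R(1-3\eta).\qquad∎$$

Only the medium enters $\Sigma$. The sender and receiver may be arbitrarily irreversible, and the bound also holds with their roles exchanged.

## 5 Consequences for spatially extended networks

### 5.1 Layers and sheets

Call a network *layered with width $w$* if each unit has an integer layer $x_i$, each layer contains at most $w$ units, and $|x_i-x_j|\le1$ for $j\in N_i$.

**Corollary 2** *Let Assumptions 1 and 2 hold in a layered network of width $w$, with all $\kappa_i\le\kappa$. Suppose $A\subseteq\{x\le0\}$ and $B\subseteq\{x\ge L\}$. For integers $0\le s<s+\ell\le L$, let $S$ consist of the layers strictly between $s$ and $s+\ell$. Then*
$$R\le\frac{36\kappa w}\ell+8\sqrt{\frac{\kappa w}\ell\sum_{i\in S}\sigma_i}.$$
*In particular, if $R>0$ and $\ell\ge72\kappa w/R$, then*
$$\sum_{i\in S}\sigma_i\ge\frac{R^2\ell}{256\,\kappa w}. \tag{7}$$

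*Proof* Enlarge $A$ to $\{x\le s\}$ and $B$ to $\{x\ge s+\ell\}$. This cannot decrease $R$, and the new medium lies in $S$. The potential that is linear in between has
$$\mathcal E(v)\le\kappa w\,\frac{4(\ell-1)+2}{\ell^2}\le\frac{4\kappa w}\ell .$$
Apply Eq. (5). ∎

Every sufficiently long stretch of the route must therefore dissipate. A single stretch of length $\ell$ in detailed balance limits the rate to $36\kappa w/\ell$, however much is spent elsewhere.

For a sheet, take $V\subset\mathbb Z^2$ with $|i-j|_\infty\le1$ for $j\in N_i$, and all $\kappa_i\le\kappa$. Let $A=\{0\}$ and $B\subseteq\{|i|_\infty\ge L\}$. Use the potential
$$v_i=\min\Big\{1,\frac{\log(1+|i|_\infty)}{\log(1+L)}\Big\}.$$
There are at most $8k$ units at radius $k\ge1$, each with $\delta_i\le2/(k\log(1+L))$. Hence $\mathcal C=O(\kappa/\log L)$. By Eq. (5), keeping a fixed directed information rate as $L\to\infty$ requires entropy production of order at least $\log L$.

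### 5.2 Lead–lag correlations in log-linear networks

Waves are detected experimentally through phase lags. For one standard family of models, the entropy production is a weighted sum of such lags.

Let each unit have states $0$ and $1$. Unit $i$ spikes, that is, jumps from $0$ to $1$, with conditional intensity
$$\exp\Big(\alpha_i+\sum_{j\ne i}\beta_{ij}z_j\Big),$$
where $\beta_{ij}=0$ for $j\notin N_i$. It returns to $0$ at a constant rate $\mu_i>0$. For $i\ne j$ define
$$a_{ij}\triangleq\frac12\,\frac d{d\tau}\Big(\mathrm E[Z_j(0)Z_i(\tau)]-\mathrm E[Z_i(0)Z_j(\tau)]\Big)\Big|_{\tau=0^+}.$$
A positive value means that $j$ leads $i$.

**Corollary 3** *In a stationary network of this form with $\mathcal C>0$,*
$$\sum_{i<j}(\beta_{ij}-\beta_{ji})\,a_{ij}\ge\frac{\max\{R-9\mathcal C,0\}^2}{16\,\mathcal C}.$$
*If the hypotheses of Eq. (7) also hold, then*
$$\sum_{i\in S}\sum_{j\ne i}\beta_{ij}a_{ij}\ge\frac{R^2\ell}{256\,\kappa w}-\frac{\kappa w}2 .$$

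*Proof* Write $c_i(z)$ for the flip rate and $z^i$ for the flipped configuration. Stationarity of $\mathrm E[Z_i]$ and $\mathrm E[Z_iZ_j]$ gives
$$\sum_z\pi(z)c_i(z)(1-2z_i)=0,\qquad a_{ij}=\sum_z\pi(z)c_i(z)(1-2z_i)z_j=-a_{ji}.$$
Also,
$$\log\frac{c_i(z)}{c_i(z^i)}=(1-2z_i)\Big(\alpha_i-\log\mu_i+\sum_{j\ne i}\beta_{ij}z_j\Big).$$
Hence
$$\sigma_i=\sum_{j\ne i}\beta_{ij}a_{ij}+h_i,\qquad h_i\triangleq\sum_z\pi(z)c_i(z)\log\frac{\pi(z)}{\pi(z^i)}.$$
Stationarity of $\mathrm E\log\pi(Z)$ gives $\sum_ih_i=0$. The left side of the first claim is therefore $\sum_i\sigma_i\ge\Sigma$, and Eq. (5) applies.

For the second claim, consider the cut at $S$ with empty records. By Eq. (10) and stationarity of $\mathrm E\log\pi(Z_{V\setminus S})$,
$$\sum_{j\notin S}\varphi_j=-\sum_{j\notin S}h_j=\sum_{i\in S}h_i .$$
At most $2w$ units outside $S$ belong to $\partial S$. Lemmas 1(a) and 2 thus give $\sum_{i\in S}h_i\le\kappa w/2$. Combine this with Eq. (7). ∎

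The identity between total entropy production and lags is known for discrete-time kinetic Ising models (Aguilera et al. 2021). Its use here shows that a rate above $9\mathcal C$ requires asymmetric synapses and lags across them. In a layered network, a positive rate requires lags in every sufficiently long stretch.

## 6 Networks that attain the bound

In the examples, $Y_k$ lists the events at the receiver during bin $k$, and $Y'_k$ is the length of that list. We use the inequality
$$I(X^n\to Y^n)\ge H(Y^n\mid Y'^n)-\sum_{k=1}^nH\big(Y_k\mid Y'_k,Y^{k-1},X^k,Z(0)\big)-H(Z(0)). \tag{8}$$
To prove it, write $I(X^n\to Y^n)=H(Y^n)-\sum_kH(Y_k\mid Y^{k-1},X^k)$. Conditioning on $Z(0)$ lowers the sum by at most $H(Z(0))$. Each resulting term is at most $H(Y'_k\mid Y'^{k-1})$ plus the corresponding term of Eq. (8). Finally, $H(Y^n)=H(Y'^n)+H(Y^n\mid Y'^n)$. All these entropies are finite, because the list lengths are dominated by Poisson variables.

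The constructions are labeled versions of the exclusion and stirring processes (Liggett 1999).

### 6.1 Traveling fronts

**Theorem 2** *For every $L\ge2$, $\varepsilon\in(0,\frac12]$ and $\Delta>0$, there is a nearest-neighbor chain of three-state units $0,\dots,L$ satisfying Assumptions 1–3, with $A=\{0\}$ and $B=\{L\}$, such that*
$$\mathcal C\le\frac{27}L,\qquad\Sigma\le\frac43\varepsilon^2L,\qquad\mathcal I(X\to Y)\ge\frac\varepsilon2\log2\ge\frac1{18}\sqrt{\mathcal C\Sigma}.$$

*Proof* Take states in $\mathbb Z_3$. For $1\le x\le L$, call $z_{x-1}-z_x$ the content of gap $x$. A nonzero content is a *front*, with sign $\pm1$. Let $n_x$ indicate a front in gap $x$. The dynamics are as follows.

– An interior unit that agrees with exactly one neighbor copies the other. It does so at rate $1+\varepsilon$ if that neighbor is on its left, and at rate $1-\varepsilon$ if it is on its right. This moves a front by one gap and preserves its sign.

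– If gap 1 is empty, unit 0 jumps by $+1$ or $-1$, each at rate $\varepsilon/2$. This creates a front.

– If gap $L$ holds a front, unit $L$ copies its neighbor at rate $\varepsilon$. This removes the front.

Let $\pi$ make $z_0$ uniform and the contents independent, equal to $0,+1,-1$ with probabilities $\frac12,\frac14,\frac14$. At a configuration $z$, the inflow minus the outflow, divided by $\pi(z)$, is
$$\varepsilon(2n_1-1)+\sum_{i=1}^{L-1}2\varepsilon(n_{i+1}-n_i)+\varepsilon(1-2n_L)=0. \tag{9}$$
So $\pi$ is stationary. Each interior unit has
$$\sigma_i=\frac\varepsilon2\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac43\varepsilon^2 .$$
With $\Lambda_i=\frac32$, the linear potential gives $\mathcal C\le6(1+\log3)^2/L\le27/L$.

Let $X_k$ and $Y_k$ list the signs of the fronts created and removed in bin $k$. These are the jumps of units $0$ and $L$. Fronts are removed at mean rate $\varepsilon/2$. Given their motion, their signs are independent and uniform. Hence $H(Y^n\mid Y'^n)=n\Delta\frac\varepsilon2\log2$.

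Fronts cannot pass one another, so $Y_k$ is determined by $Y'_k$, $Y^{k-1}$, $X^k$ and $Z(0)$. Equation (8) gives the claimed rate. The last inequality follows from $\sqrt{\mathcal C\Sigma}\le6\varepsilon$. ∎

In this chain $R/\mathcal C$ is at least a constant times $\varepsilon L$. Equation (6) is therefore sharp up to an absolute constant at arbitrarily large values of $R/\mathcal C$.

### 6.2 General geometries

Let $\mathcal G$ be a connected graph with $p\ge3$ vertices and degrees at most $d$. Let $a$ and $b$ be distinct nonadjacent vertices, and let $\rho$ be the effective resistance between them when each edge is a unit resistor. Add pendant edges $e_a$ at $a$ and $e_b$ at $b$.

The *edge network* has one unit for each edge. The neighborhood $N_e$ consists of the edges that share a vertex with $e$. The sets $A$ and $B$ consist of the edges at $a$ and at $b$.

**Theorem 3** *Let $\Delta\le1$. The edge network carries dynamics of each of the following two kinds. Both satisfy Assumptions 1–3, with $p^{O(1)}$ states per unit, $\Lambda_e\le\frac32$, and $\mathcal C\le C_d(\log p)^2/\rho$. The positive constants $C_d$ and $c_d$ depend only on $d$.*

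*(a) For any given $\varepsilon\in(0,\frac12]$, one has $\Sigma\le\frac43\varepsilon^2\rho$ and*
$$\mathcal I(X\to Y)\ge\frac\varepsilon2\log p\ge c_d\sqrt{\mathcal C\Sigma}.$$

*(b) Every unit is in detailed balance, and*
$$\mathcal I(X\to Y)\ge\frac{\log p}{d\rho}\ge\frac{c_d\,\mathcal C}{\log p}.$$

The proof is in Appendix C. Part (b) shows that the first term of Eq. (5) cannot be dropped. Together, the two parts show that effective resistance is the correct geometric quantity on every such wiring, up to one logarithm in the equilibrium term.

## 7 Future work

The main open problem is a version for synchronous models with deterministic spike history, with irreversibility measured on the spike trains themselves. Some further hypothesis will be needed. The recursion $z_i(t+1)=z_{i-1}(t)+z_{i+1}(t)-z_i(t-1)$ modulo 2 is invariant under time reversal, yet it carries signals over any distance. A lower bound on the noise is a natural candidate.

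We also do not know whether a chain in detailed balance can achieve a rate of order $1/L$ with a fixed number of states per unit. Finally, Corollary 3 does not say that lags point in the direction of the directed information. Finding conditions under which they do would bring the theory closer to the observations in motor cortex.

## 8 Conclusion

In stationary, continuous-time Markov networks of finite-state units that update one at a time at bounded rates, the size of the directed information constrains the units between sender and receiver. A rate up to the order of the effective conductance may need no dissipation. A much larger rate requires entropy production of at least about its square times the effective resistance. Traveling fronts meet this cost to within a constant factor, which gives a precise sense in which propagating activity is an efficient way to carry directed information.

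## Appendix A: Proof of Lemma 1

*Proof* Between sampling times, $(G,Z)$ is a finite Markov chain in which $G$ does not move. Its law $P$ is smooth in $t$. On the open interval, each state has either positive probability throughout or probability zero throughout. A jump of positive rate from a state of positive probability leads to another such state. Thus $J$ is continuously differentiable on the open interval and continuous up to its endpoints.

At a sampling time, each record is extended by a function of the present state of its own side. This leaves $J$ unchanged, so $J$ is continuous on $[0,T]$.

For a given unit $i$, let $\xi$ be the value of the side containing $i$, and let $o$ be the value of the other side. Together they determine $z$. Write $\xi^y$ for $\xi$ with unit $i$ set to $y$. Because total probability is conserved,
$$J'=\sum_{\xi,o}\dot P(\xi,o)\log\frac{P(\xi,o)}{P(\xi)P(o)}.$$
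The forward equation turns this into $\sum_i\varphi_i$, where
$$\varphi_i\triangleq\sum_{\xi,o,y}P(\xi,o)\,c_i(z,y)\log\frac{P(o\mid\xi^y)}{P(o\mid\xi)}. \tag{10}$$

If $i\notin\partial S$, the rate does not depend on $o$. Summing over $o$ first gives
$$\varphi_i=-\sum_{\xi,y}P(\xi)\,c_i(z,y)\,D\big(P(\cdot\mid\xi)\,\|\,P(\cdot\mid\xi^y)\big)\le0,$$
which is (a).

In case (b), $\xi=z_S$ and $o=(z_{V\setminus S},G)$. By the chain rule, the divergence above is at least
$$\sum_{z_{V\setminus S}}\pi(z_{V\setminus S}\mid z_S)\,D\big(P_{G|Z=z}\,\|\,P_{G|Z=z^{i,y}}\big).$$
Substituting gives $\varphi_i\le-\omega_i$. ∎

## Appendix B: Proof of Lemma 2

*Proof* Write $\xi=(x,r)$, where $x$ is the state of unit $i$ and $r$ is the rest of its side. For fixed $(r,o)$, and for states $x$ of positive conditional probability, put
$$h(x)=\log\frac{P(x\mid r,o)}{P(x\mid r)},\qquad\zeta(x)=\max_yh(y)-h(x)\ge0 .$$
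By Bayes' rule, the logarithm in Eq. (10) equals $h(y)-h(x)$, which is at most $\zeta(x)$.

Regard $\zeta$ as a random variable. Then
$$\mathrm E[e^\zeta\mid r,o]\le e^{\max h}\sum_xP(x\mid r)\le\sum_{y:\,P(y\mid r)>0}\frac{P(y\mid r,o)}{P(y\mid r)}.$$
Averaging over $o$ given $r$ shows that $\mathrm Ee^\zeta\le q_i$. The functions $\log s$ and $(1+\log s)^2$ are increasing and concave on $[1,\infty)$, so
$$\mathrm E\zeta\le\log q_i,\qquad\mathrm E\zeta^2\le(1+\log q_i)^2 .$$
The first bound gives $\varphi_i\le\Lambda_i\log q_i\le\kappa_i/4$.

For the second part of the lemma, assume $\sigma_i<\infty$. In Eq. (10), pair each jump with its reverse. Orient each pair $x\to y$ so that the probability flux $\alpha=P(\xi,o)c_i(z,y)$ is at least the reverse flux $\beta$, and omit pairs with $\alpha=0$. Then
$$\varphi_i=\sum(\alpha-\beta)\big(h(y)-h(x)\big)\le\sum(\alpha-\beta)\zeta(x)\le\Big(\sum\frac{(\alpha-\beta)^2}\alpha\Big)^{1/2}\Big(\sum\alpha\,\zeta(x)^2\Big)^{1/2}.$$
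The last sum is at most $\Lambda_i\mathrm E\zeta^2\le\kappa_i$. Since $1-\beta/\alpha\le\log(\alpha/\beta)$, the first sum on the right is at most
$$\sum(\alpha-\beta)\log\frac\alpha\beta=\sum_{g,z,y}P(g,z)c_i(z,y)\log\frac{P(g,z)\,c_i(z,y)}{P(g,z^{i,y})\,c_i(z^{i,y},z_i)},$$
where $g$ ranges over the values of $G$. Writing $P(g,z)=\pi(z)P(g\mid z)$ shows that this equals $\sigma_i+\omega_i$. ∎

## Appendix C: Proof of Theorem 3

*Proof* We use standard facts about electrical networks (Lyons and Peres 2016, Chapter 2). Orient the edges of $\mathcal G$ along the unit electrical current $\gamma$ from $a$ to $b$. Then $0\le\gamma_e\le1$ and $\sum_e\gamma_e^2=\rho$. Orient $e_a$ into $a$ and $e_b$ out of $b$.

Each edge holds an element of a cyclic group. The *content* of a vertex of $\mathcal G$ is the sum over its incoming edges minus the sum over its outgoing edges. Changing one unit $e$ transfers content between its endpoints, and both contents can be read from $N_e$. The map from configurations to contents is a surjective homomorphism, so its fibers have equal size.

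*Conductance.* Let $u$ be the voltage with $u(a)=0$ and $u(b)=1$, so that $\sum_e|\nabla u(e)|^2=1/\rho$. Let $v_e$ be the value of $u$ at an endpoint of $e$, choosing $a$ or $b$ when possible. Set $\nabla u=0$ on the pendant edges. Then
$$\delta_e\le3\max_{e'\in N_e}|\nabla u(e')|,\qquad\text{so}\qquad\sum_e\delta_e^2\le\frac{9(2d+1)}\rho .$$
In both constructions below $\kappa_e=O((\log p)^2)$, which gives the bound on $\mathcal C$.

*Part (a).* Use the group $\mathbb Z_{q+1}$ with $q=p^3$. A nonzero content is a labeled particle. A particle crosses an edge $e$ into an empty vertex at rate $1+\varepsilon\gamma_e$ along the orientation, and at rate $1-\varepsilon\gamma_e$ against it. If $a$ is empty, $e_a$ inserts a particle with a uniform label at rate $\varepsilon$. If $b$ is occupied, $e_b$ removes the particle at rate $\varepsilon$.

Let $\pi$ be uniform on fibers, with independent contents that are empty with probability $\frac12$ and otherwise uniformly labeled. In the balance computation of Eq. (9), an edge $e$ from $x$ to $x'$ contributes $2\varepsilon\gamma_e(n_{x'}-n_x)$. These terms sum to $2\varepsilon(n_b-n_a)$ because $\gamma$ is a unit flow, and the pendant edges cancel this sum. So $\pi$ is stationary. As before, $\sigma_e\le\frac43\varepsilon^2\gamma_e^2$ on the edges of $\mathcal G$, which bounds $\Sigma$.

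Let $X_k$ and $Y_k$ list the labels inserted and removed in bin $k$, with lengths $X'_k$ and $Y'_k$. Given the motion of the particles, the removed labels are independent and uniform. Thus $H(Y^n\mid Y'^n)=n\Delta\frac\varepsilon2\log q$.

Given $Z(0)$, $X^k$ and $Y^{k-1}$, each label in $Y_k$ is one of at most $p+X'_k$ known candidates. The counts $X'_k$ and $Y'_k$ are dominated by independent Poisson variables of mean $\varepsilon\Delta$. Each term of the sum in Eq. (8) is therefore at most
$$\mathrm E\big[Y'_k\log(p+X'_k)\big]\le\frac{\varepsilon\Delta}2\log p+\frac{\varepsilon^2\Delta^2}p\le\frac{\varepsilon\Delta}2(\log p+1).$$
Hence $\mathcal I(X\to Y)\ge\frac\varepsilon2(2\log p-1)\ge\frac\varepsilon2\log p$.

*Part (b).* Use the group $\mathbb Z_q$ with $q=(p+3)^6$, and regard every content as a labeled token. Each edge of $\mathcal G$ swaps the tokens at its endpoints at rate 1. Put $\lambda=1/(d\rho)$, which is at most 1 because $\rho\ge1/d$. At rate $\lambda$, each pendant edge replaces the token at its vertex by a new one with a uniform label. It also flips an extra bit in its own state, so that every replacement is visible. All rates are symmetric, so the uniform law satisfies detailed balance.

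Let $X_k$ and $Y_k$ list the pairs of removed and inserted labels at $a$ and at $b$ during bin $k$. These are functions of the paths of $Z_A$ and $Z_B$.

Trace the token at $b$ backward in time. It performs a random walk that is killed at rate $\lambda$ at each of $a$ and $b$. Its long-run probability of having been inserted at $a$ is the voltage at $b$ when resistances $1/\lambda$, $\rho$ and $1/\lambda$ are placed in series between voltages 1 and 0:
$$\frac{1/\lambda}{2/\lambda+\rho}=\frac d{2d+1}\ge\frac13 .$$
Given all the update times, distinct tokens have independent uniform labels. Count the tokens inserted at $b$, together with those inserted at $a$ and removed at $b$. This gives
$$H(Y^n\mid Y'^n)\ge\Big(\frac43-o(1)\Big)n\Delta\lambda\log q .$$

The counts $X'_k$ and $Y'_k$ are independent Poisson variables of mean $\lambda\Delta\le1$. Given $Z(0)$, $X^k$, $Y^{k-1}$ and the labels inserted at $b$ in bin $k$, each removed label has at most $p+X'_k+Y'_k$ candidates. Each term of the sum in Eq. (8) is thus at most
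$$\lambda\Delta\log q+\mathrm E\big[Y'_k\log(p+X'_k+Y'_k)\big]\le\lambda\Delta\big(\log q+\log(p+3)\big).$$
The last step uses the Poisson identity $\mathrm E[Y'_kF(Y'_k)]=\lambda\Delta\,\mathrm EF(Y'_k+1)$ and Jensen's inequality. Therefore
$$\mathcal I(X\to Y)\ge\lambda\Big(\frac13\log q-\log(p+3)\Big)=\frac{\log(p+3)}{d\rho}.$$

In both parts, the final inequality in the statement follows from the bound on $\mathcal C$. ∎
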